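# Near-Optimal Differentially Private Data Anonymization over Frequent Elements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generalized table should stay close to the original records while revealing almost nothing about any one of them. Fouad, Elbassioni and Bertino proposed to judge a differentially private table against the optimum that gives every record its best *t-frequent* generalization. For $k$ attributes, hierarchies with $h$ levels and $\epsilon\le1$, their utility guarantee applies only when $t>h^{4k}$, and its approximation ratio is $O(\epsilon/(k\ln h))$.

We prove three results for the same objective, in which $\kappa$ is the exponent of the utility term. (1) For $\epsilon\le1$ and any accuracy $\alpha\le1/2$, a polynomial-time $(\epsilon,\delta)$-private mechanism attains the ratio $(1-\alpha)^{2\kappa+2}\big(1-(t_0/t)^{1/(k-1)}\big)^\kappa$ whenever $t>t_0$. Here $t_0$ is polynomial in $k,h,1/\epsilon,1/\alpha$ and $\ln(t/\delta)$. The released rows are $(1-\alpha)t$-frequent generalizations of distinct records. (2) For polynomially small $\delta$, we give a worst-case impossibility bound for all mechanisms that release at most one row per record. The bounds meet when $k,h\to\infty$ and $t_0=e^{o(k)}$: at $t=e^{Rk}$ the optimal ratio tends to $(1-e^{-R})^\kappa$. (3) If the side database is public and running time is unrestricted, a covering linear program gives the required threshold for each individual hierarchy and monotone utility. This holds up to factors polynomial in the utility range, $1/\epsilon$, $1/\alpha$, and the logarithms of $1/\delta$ and of the domain size.

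## 1. INTRODUCTION

Organizations that publish microdata often replace attribute values by less specific ones, such as a city by its state. The appeal of this practice is that every published row remains a true statement about somebody. Syntactic requirements such as $k$-anonymity [17] do not limit what the choice of generalizations itself reveals [15]. *Differential privacy* [6] does impose such a limit, which raises the question of how much utility can survive it.

Fouad, Elbassioni and Bertino [7] studied this question for a personalized objective that combines utility and risk. They observed that a generalization shared by few records cannot be released. They therefore compared their mechanism with the optimum over *t-frequent* elements, which are those that generalize at least $t$ records. Their mechanism samples a small fraction of the records and applies the exponential mechanism [16] to each. Its guarantee [7, Theorem 4] needs a threshold exponential in the number of attributes, and even then it covers a vanishing fraction of the optimum (Section 3.1).

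Later work provides private generalization schemes [1], private selection of useful items [4, 9], and accurate estimates of frequencies [8]. To our knowledge, none of it determines how well this optimum can be approximated by a private table.

**Our Contribution:** We keep the objective and the benchmark of [7]. Our mechanism (Theorem 1) runs in polynomial time and, for $\epsilon\le1$, gives the following ratios. Here $\kappa$ is a constant, $\alpha$ is the accuracy, and $t_0$ is the polynomial quantity in (2) below.

| | Threshold $t$ | Approximation ratio |
|---|---|---|
| [7, Theorem 4] | more than $h^{4k}$, with a large optimum | $O(\epsilon/(k\ln h))$ |
| Theorem 1 | $t_0^2\le t\le e^k$ | $\Omega((\ln t/k)^\kappa)$ |
| Theorem 1 | $t_0(1-\gamma)^{-(k-1)}$, for any $\gamma\in(0,1)$ | $(1-O(\alpha))\gamma^\kappa$ |
| Theorem 1 | $12h^k\ln(2h^k/\delta)/(\epsilon\alpha)$ | $(1-\alpha)^2$ |

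In the third row the base of the exponential depends on the desired ratio and not on $h$. No assumption is made on the size of the optimum or on the spread of the personal weights. The released elements are $(1-\alpha)t$-frequent, and we explain in Section 3.1 why some such slack is needed.

Next, we show that this tradeoff is essentially the best possible in the worst case, for polynomially small $\delta$ and tables with at most one row per record (Theorem 2). The second row is tight up to a constant factor for every $h\ge2$. The third is asymptotically exact as $k$ and $h$ grow, provided $t_0=e^{o(k)}$. Finally, for a public side database, we determine the threshold of each fixed hierarchy up to polynomial factors, using an inefficient mechanism (Theorem 3).

Section 2 sets up the model. Section 3 presents and analyzes the mechanism, and Section 4 proves the optimality results. Section 5 discusses related work, and Section 6 lists open problems.

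## 2. THE DATA GENERALIZATION MODEL

### 2.1 The Informal Model

Each attribute value sits in a tree and may be replaced by any ancestor. Moving upwards lowers the utility of a record. It also lowers the risk, because the released values become less sensitive and match more people. The publisher wants a good compromise for every record.

### 2.2 The Formal Model

We follow [7]. There are $k\ge2$ value generalization hierarchies (VGHs) $\mathcal L_1,\dots,\mathcal L_k$. Each is a finite tree with root $\perp$ whose root-to-leaf paths have at most $h$ nodes, where $h\ge2$. Let $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_k$. We write $y\succeq x$ if each $y_i$ is an ancestor of $x_i$ or equal to it. Let $x^+=\{y:y\succeq x\}$, and define the chains $x_i^+$ likewise. The top element of $\mathcal L$ is also denoted by $\perp$.

A database $\mathcal D$ is a multiset of records $a\in\mathcal L$, each carrying its own sensitivity function. Let $\rho(x,\mathcal D)$ be the multiset of records that $x$ generalizes. The element $x$ is *t-frequent* if $|\rho(x,\mathcal D)|\ge t$, where $t$ is a positive integer.

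**The utility function:** We have $u(x)=\sum_i d_i(x_i)$, where $d_i\ge0$ and $d_i(y_i)\le d_i(x_i)$ whenever $y_i\succeq x_i$.

**The risk function:** The sensitivity $\Phi^a$ of a record $a$ is a positive function on $a^+$ with $\Phi^a(y)\le\Phi^a(x)$ whenever $y\succeq x$. The risk is $r^a(x)=\Phi^a(x)/|\rho(x,\Theta)|$, for a side database $\Theta$. As in [7, Section 3.3], we take $\Theta=\mathcal D$ unless stated otherwise.

For $\lambda\ge0$ and an integer $\kappa\ge1$, the objective is

$$f^a(x)=\frac{\lambda|\rho(x,\Theta)|}{\Phi^a(x)}+u(x)^\kappa. \tag{1}$$

*The first term of (1) never decreases under generalization.* We use this fact repeatedly. For $|\mathcal D|\ge t$, the benchmark of [7] is

$$\mathrm{OPT}_t(\mathcal D)=\frac1{|\mathcal D|}\sum_{a\in\mathcal D}\max\{f^a(x):x\in a^+,\ x\text{ is }t\text{-frequent}\}.$$

**DEFINITION 1.** *A release is a multiset $G$ of elements of $\mathcal L$, accompanied by a fixed default copy $\perp'$ of $\perp$. It is* truthful *if the members of $G$ can be matched to distinct records that they generalize. Given such a matching, let $g^a$ be the element matched to $a$, or $\perp$ if there is none. The utility $U(G,\mathcal D)$ is the maximum of $\frac1{|\mathcal D|}\sum_a f^a(g^a)$ over these matchings.*

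The output of [7, Algorithm 3] has this form. A mechanism has *ratio* $\Gamma$ if $\mathbb E[U]\ge\Gamma\cdot\mathrm{OPT}_t(\mathcal D)$ whenever $|\mathcal D|\ge t$.

## 3. SATISFYING DIFFERENTIAL PRIVACY

**DEFINITION 2.** *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in S]+\delta$ for every event $S$ and all $\mathcal D,\mathcal D'$ that differ by the addition or removal of one record.*

We use the basic composition theorem [6]: the parameters $\epsilon$ and $\delta$ add up over a sequence of private steps, even when later steps depend on earlier outputs.

In [7], the likelihood ratio is instead required to lie in $[e^{-\epsilon},e^\epsilon]$ with probability $1-\delta$. For $\epsilon\le1$, this follows from Definition 2 with parameters $(\epsilon/2,\epsilon\delta/6)$ by a standard argument [13]. Let $P,Q$ be the two output laws and $S=\{o:P(o)>e^\epsilon Q(o)\}$. Then $P(S)\le e^{-\epsilon/2}P(S)+\epsilon\delta/6$, so $Q(S)\le P(S)\le\delta/2$. The same holds with $P$ and $Q$ exchanged.

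### 3.1 Challenges

We first spell out what [7, Theorem 4] provides, in the notation of that paper. Its ratio is $(1-\beta)(1-3/\ell)$, under the condition

$$\mathrm{OPT}_t\ge \frac{\ell k|\mathcal D|}{\epsilon'}\ln(h\ell),\qquad\text{where } \epsilon'=\frac{\epsilon+\ln\beta}{3\eta(k)(1-\beta)}.$$

Since $\mathrm{OPT}_t\le f_{max}\le\eta(k)|\mathcal D|/2$, the condition forces $1-\beta\le\epsilon/(6\ell k\ln(h\ell))$. It also forces $\epsilon't_f(k)\ge\ell k\ln(h\ell)$. For $\epsilon\le1$ and $\ell>3$, inequality (10) of [7] then requires $t>h^k(h\ell)^{\ell k}>h^{4k}$.

A second difficulty is that the set of $t$-frequent elements is itself private. The analysis in [7] uses one such set for both neighboring databases, although deleting a record can shrink it. If a private mechanism releases only $t$-frequent elements, then an element of frequency exactly $t$ is released with probability at most $\delta$. We therefore allow $(1-\alpha)t$-frequent elements in the output, and our proofs do not use that theorem.

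The main difficulty is that a frequent element may still be useful to only one record.

**EXAMPLE 1.** *Let each VGH consist of $\perp$ and one value, and let $u$ count the unsuppressed attributes. Take $t$ complete records and many random records, in which each attribute is $\perp$ with probability $1/2$. Every record is itself $t$-frequent, so the benchmark retains about $k/2$ attributes per record. However, a fixed row with $j$ unsuppressed attributes generalizes a random record with probability $2^{-j}$. A table of $n$ rows that hardly depends on this record can therefore give it only about $\log_2 n$ attributes.*

Section 4 makes this argument precise. It suggests that records must agree in advance on a limited supply of generalizations.

### 3.2 Candidate Lists

**DEFINITION 3.** *A* list system *of size $N$ assigns to each $a\in\mathcal L$ a set $C(a)\subseteq a^+$ with $\perp\in C(a)$ and $|C(a)|\le N$. It* serves *$x\in\mathcal L$ at level $\gamma$ if some $y\succeq x$ satisfies $u(y)\ge\gamma u(x)$ and belongs to $C(a)$ for every $a\preceq x$.*

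All records below $x$ list the *same* substitute $y$, so $y$ inherits the frequency of $x$. The system $C(a)=a^+$ has size $h^k$ and serves everything at level 1. Much shorter lists suffice at lower levels. For $\alpha\in(0,1/2]$, put

$$\Lambda=\frac{9k^2h\,\ln k\,\ln(1/\alpha)}{\alpha}.$$

**LEMMA 1.** *For every $\gamma\in(0,1)$ there is a random list system, independent of the database, of size at most $\Lambda(1-\gamma)^{-(k-1)}$, that serves each fixed $x$ at level $(1-\alpha)^2\gamma$ with probability at least $1-\alpha$. Each list can be computed in time polynomial in this size bound.*

The proof is given in Section 3.4. Running times count arithmetic operations and draws from explicit finite distributions at unit cost.

### 3.3 The Mechanism

We use a shifted and truncated discrete Laplace noise (compare [3]). Given $(\epsilon_0,\delta_0)$, let $\tau=\lceil\ln(1/\delta_0)/\epsilon_0\rceil$. Let $Z\in\{0,\dots,2\tau\}$ have $\Pr[Z=j]\propto e^{-\epsilon_0|j-\tau|}$. The *noisy version* of a count $n$ is $\max\{n-Z,0\}$, with a fresh $Z$ for each count. It always lies in $[n-2\tau,n]$. Zero counts stay zero, so they need not be processed.

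---
**Algorithm 1** $\mathcal A(\mathcal D,C,N,t,\alpha,\epsilon,\delta)$

**Input:** a database $\mathcal D$, a list system $C$ of size $N$, and parameters $t,\alpha,\epsilon,\delta$
**Output:** a truthful release

1. let $n_1(y)=|\{a\in\mathcal D:y\in C(a)\}|$, and let $\tilde n_1(y)$ be its noisy version with parameters $(\frac{\epsilon}{2N},\frac{\delta}{2N})$
2. let $F=\{y:\tilde n_1(y)\ge(1-\alpha)t\}$
3. **for all** $a\in\mathcal D$ with $C(a)\cap F\neq\emptyset$, let $p(a)\in C(a)\cap F$ maximize $\tilde f^a(y)=\lambda\tilde n_1(y)/\Phi^a(y)+u(y)^\kappa$, with ties broken by a fixed order
4. let $n_2(y)=|\{a\in\mathcal D:p(a)=y\}|$, and let $\tilde n_2(y)$ be its noisy version with parameters $(\frac\epsilon2,\frac\delta2)$
5. **return** $\perp'$ and $\tilde n_2(y)$ copies of each $y$
---

**THEOREM 1.** *Let $\epsilon\in(0,1]$ and $\delta,\alpha\in(0,1/2]$, and define*

$$t_0=\frac{12\Lambda\ln(2t/\delta)}{\epsilon\alpha},\qquad \gamma=1-\Big(\frac{t_0}{t}\Big)^{1/(k-1)}. \tag{2}$$

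*If $t>t_0$, then Algorithm 1 with the lists of Lemma 1 has the following properties:*

*(i) it is $(\epsilon,\delta)$-differentially private;*

*(ii) its release $G$ is always truthful, and every member of $G$ is $(1-\alpha)t$-frequent;*

*(iii) $\mathbb E[U]\ge(1-\alpha)^{2\kappa+2}\gamma^\kappa\,\mathrm{OPT}_t(\mathcal D)$ whenever $|\mathcal D|\ge t$;*

*(iv) it runs in time polynomial in $|\mathcal D|$ and $t$.*

*If instead $t\ge12h^k\ln(2h^k/\delta)/(\epsilon\alpha)$ and $C(a)=a^+$, then (i), (ii) and (iv) hold, and $U\ge(1-\alpha)^2\,\mathrm{OPT}_t(\mathcal D)$ with probability 1 whenever $|\mathcal D|\ge t$.*

**Outline of the proof:** A record affects at most $N$ counts in step 1 and one count in step 4, which gives privacy. For utility, we show that the substitute of a record's best frequent element survives step 2. We then bound the loss in step 4 by charging each element of $F$ to the many records that list it.

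**LEMMA 2.** *The noisy versions of $n$ and $n+1$ satisfy the inequality of Definition 2, in both directions, with parameters $(\epsilon_0,\delta_0)$.*

PROOF. On their common support, the laws of $n-Z$ and $n+1-Z$ differ by a factor of at most $e^{\epsilon_0}$. Each has one further support point, of mass at most $e^{-\epsilon_0\tau}\le\delta_0$. Taking the maximum with 0 is post-processing. □

PROOF (of Theorem 1). In the first case take $N=\lfloor\Lambda t/t_0\rfloor$. This is a valid size by Lemma 1, since $(1-\gamma)^{-(k-1)}=t/t_0$, and it satisfies $1\le N\le t$. In the second case take $N=h^k$. In both cases $t\ge12N\ln(2N/\delta)/(\epsilon\alpha)$.

Let $\tau_1$ and $\tau_2$ be the values of $\tau$ in steps 1 and 4. Both $\tau_1$ and $N\tau_2$ are at most $3N\ln(2N/\delta)/\epsilon$, so

$$2\tau_1\le\alpha t/2,\qquad 2N\tau_2\le\alpha t/2\le\alpha(1-\alpha)t. \tag{3}$$

(i) Fix the list system. Adding a record changes at most $N$ of the counts $n_1(y)$, each by one. By Lemma 2 and composition, the vector $\tilde n_1$ is $(\epsilon/2,\delta/2)$-private. Given $\tilde n_1$, the choice $p(a)$ depends only on the record $a$. Adding a record therefore changes at most one count $n_2(y)$, by one, and step 4 is $(\epsilon/2,\delta/2)$-private. Composition and averaging over the lists give (i).

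(ii) Since $\tilde n_2(y)\le n_2(y)$, we can match the copies of $y$ to distinct records with $p(a)=y$. Fix such a matching for the rest of the proof. Every released $y$ lies in $F$, and

$$\tilde n_1(y)\le n_1(y)\le|\rho(y,\mathcal D)|. \tag{4}$$

This proves (ii).

(iii) Let $|\mathcal D|\ge t$. Then $\perp\in F$ by (3), so every record makes a choice in step 3.

**CLAIM 1.** *If $x\in a^+$ is $t$-frequent and is served at level $\gamma'$, then $\tilde f^a(p(a))\ge\min\{1-\alpha,(\gamma')^\kappa\}\,f^a(x)$.*

PROOF. Let $y$ be the substitute of $x$. Every record in $\rho(x,\mathcal D)$ lists $y$, so (3) gives

$$\tilde n_1(y)\ge|\rho(x,\mathcal D)|-\alpha t/2\ge(1-\alpha)|\rho(x,\mathcal D)|\ge(1-\alpha)t.$$

Hence $y\in C(a)\cap F$. Moreover, $\Phi^a(y)\le\Phi^a(x)$ and $u(y)\ge\gamma'u(x)$. Now compare the two terms of $\tilde f^a(y)$ with those of $f^a(x)$, and use $\tilde f^a(p(a))\ge\tilde f^a(y)$. □

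**CLAIM 2.** $\sum_a f^a(g^a)\ge(1-\alpha)\sum_a\tilde f^a(p(a))$.

PROOF. By (4), a matched record receives $f^a(p(a))\ge\tilde f^a(p(a))$. An unmatched record receives $f^a(\perp)$. The first term of (1) is largest at $\perp$, so

$$f^a(\perp)\ge\tilde f^a(p(a))-u(p(a))^\kappa.$$

In particular, the loss does not depend on the personal weights. For each $y\in F$, at most $2\tau_2$ of the records that chose $y$ are unmatched. Since $n_1(y)\ge(1-\alpha)t$ on $F$, the total loss is at most

$$2\tau_2\sum_{y\in F}u(y)^\kappa\le\frac{2\tau_2}{(1-\alpha)t}\sum_{y\in F}n_1(y)u(y)^\kappa=\frac{2\tau_2}{(1-\alpha)t}\sum_{a\in\mathcal D}\ \sum_{y\in C(a)\cap F}u(y)^\kappa.$$

The inner sum has at most $N$ terms, and each satisfies $u(y)^\kappa\le\tilde f^a(y)\le\tilde f^a(p(a))$. By (3), the loss is at most $\alpha\sum_a\tilde f^a(p(a))$. □

Let $x^a$ be a best $t$-frequent generalization of $a$. It does not depend on the lists. In the first case it is served at level $(1-\alpha)^2\gamma$ with probability at least $1-\alpha$. Claim 1 then gives

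$$\mathbb E[\tilde f^a(p(a))]\ge(1-\alpha)^{2\kappa+1}\gamma^\kappa f^a(x^a).$$

In the second case it is always served at level 1, so $\tilde f^a(p(a))\ge(1-\alpha)f^a(x^a)$. Summing over $a$ and applying Claim 2 proves both utility bounds.

(iv) The algorithm touches only the at most $N|\mathcal D|$ listed elements, and $k,h,N\le t$. □

If $\Theta$ is a public database, replace $\tilde n_1(y)$ by $|\rho(y,\Theta)|$ in the definition of $\tilde f^a$. The same proof applies.

### 3.4 Sampling the Lists

For $v\in\mathbb N^k$, with $0\in\mathbb N$, let $|v|=\sum_i v_i$ and let $m(v)$ be the number of nonzero coordinates. We compare vectors coordinatewise, and $e^i$ is the $i$th unit vector.

The next lemma is a discrete form of covering a simplex by smaller homothetic copies, a subject studied in [2, 20]. We use it as a tool and claim no new geometric result. We include a proof because we need integer vectors and a distribution that is easy to sample.

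**LEMMA 3.** *Let $1\le b\le s$ be integers. For $v\in\mathbb N^k$ with $|v|=b$, let $\omega(v)=\binom{s-b+m(v)-1}{m(v)-1}^{-1}$. Then*

*(i) $\sum_{v\le z}\omega(v)\ge1$ for every $z\in\mathbb N^k$ with $|z|=s$;*

*(ii) $\sum_v\omega(v)\le k\big(\frac{s}{s-b+1}\big)^{k-1}$.*

PROOF. (i) Consider the following Pólya-type walk, started at $z$. At a nonzero vector $v$, put $A(v)=\sum_{i:v_i>0}(z_i-v_i+1)$. Choose a coordinate $i$ with $v_i>0$ with probability $(z_i-v_i+1)/A(v)$, and decrease it by one. We claim that a nonzero $v\le z$, with $j=s-|v|$ and $m=m(v)$, is visited with probability

$$A(v)\,\frac{j!\,(m-1)!}{(j+m)!}. \tag{5}$$

For $j=0$ we have $A(z)=m$, and (5) equals 1. Let $j\ge1$. A predecessor $v+e^i\le z$ moves to $v$ with probability $(z_i-v_i)/A(v+e^i)$. It has $m$ nonzero coordinates if $v_i>0$, and $m+1$ otherwise. Put $B=\sum_{i:v_i>0}(z_i-v_i)=A(v)-m$. By induction, the probability of visiting $v$ is

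$$B\,\frac{(j-1)!\,(m-1)!}{(j+m-1)!}+(j-B)\,\frac{(j-1)!\,m!}{(j+m)!}=\frac{(j-1)!\,(m-1)!}{(j+m)!}\;j(B+m),$$

which is (5).

Since $A(v)\le j+m$, a vector with $|v|=b$ is visited with probability at most $\omega(v)$. The walk visits exactly one such vector, which proves (i).

(ii) There are $\binom km\binom{b-1}{m-1}$ vectors with sum $b$ and $m$ nonzero coordinates. Put $\zeta=(b-1)/(s-b+1)$. For $m\le b$,

$$\binom{b-1}{m-1}\Big/\binom{s-b+m-1}{m-1}=\prod_{i=1}^{m-1}\frac{b-i}{s-b+i}\le\zeta^{m-1}.$$

Using $\binom km\le k\binom{k-1}{m-1}$, the total weight is at most $k(1+\zeta)^{k-1}$. □

To sample $v$ with probability proportional to $\omega(v)$, first draw $m$ according to the total weights just computed. Then draw a uniform support of size $m$ and a uniform composition of $b$ into $m$ positive parts.

---
**Algorithm 2** Sample-Lists$(\gamma,\alpha)$

**Input:** a level $\gamma\in(0,1)$ and an accuracy $\alpha\in(0,1/2]$
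**Output:** a rule that computes $C(a)$ for any $a\in\mathcal L$

1. let $s=\lceil k/\alpha\rceil$, $b=\lceil\gamma s\rceil$, $K=k(1-\gamma)^{-(k-1)}$ and $M=\lceil K\ln(1/\alpha)\rceil$
2. draw $M$ independent vectors with probability proportional to $\omega$; the same vectors are used for all $a$
3. let $\Sigma(a)$ be the set of integer powers $\sigma$ of $1+\alpha$ such that $d/(1+\alpha)<\sigma\le kd$ for some positive value $d=d_i(x_i)$ with $i\in[k]$ and $x_i\in a_i^+$
4. **for all** $\sigma\in\Sigma(a)$ and all drawn $v$, let $y_i$ be the most general member of $a_i^+$ with $d_i(y_i)\ge\sigma v_i/(s+k)$; if $y_i$ exists for every $i$, add $y$ to $C(a)$
5. add $\perp$ to $C(a)$
---

PROOF (of Lemma 1). There are at most $kh$ values $d$ in step 3. Each contributes at most $2+\ln k/\ln(1+\alpha)\le4\ln k/\alpha$ powers. Also $M\le2K\ln(1/\alpha)$. Hence

$$|C(a)|\le1+\frac{8kh\ln k}{\alpha}\,K\ln(1/\alpha)\le\Lambda(1-\gamma)^{-(k-1)},$$

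and the bound on the running time follows.

Fix $x$. If $u(x)=0$, then $\perp$ serves it. Otherwise let $\sigma$ be the largest power of $1+\alpha$ not exceeding $u(x)$. With $d=\max_i d_i(x_i)$ we have $d\le u(x)\le kd$. Hence $\sigma\in\Sigma(a)$ for every $a\preceq x$.

The integers $\lfloor(s+k)d_i(x_i)/\sigma\rfloor$ sum to at least $s$. Fix $z\in\mathbb N^k$ with $|z|=s$ that is bounded by them coordinatewise. Since $s-b+1>(1-\gamma)s$, Lemma 3 shows that each drawn vector satisfies $v\le z$ with probability at least $1/K$. So some drawn vector does, with probability at least $1-e^{-M/K}\ge1-\alpha$.

For such a $v$, we have $d_i(x_i)\ge\sigma v_i/(s+k)$ for all $i$. For any $a\preceq x$, the element $y_i$ of step 4 therefore exists and is the most general qualifying member of $x_i^+$. Thus $y\succeq x$, and $y$ is the same for all $a\preceq x$. Finally,

$$u(y)\ge\frac{\sigma b}{s+k}\ge\frac{u(x)}{1+\alpha}\cdot\frac{\gamma s}{s+k}\ge\frac{\gamma u(x)}{(1+\alpha)^2}\ge(1-\alpha)^2\gamma\,u(x).\qquad□$$

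### 3.5 The Threshold Formulation

The paper [7] also considers minimizing the risk subject to $u\ge c$. Call a record *feasible* if it has a $t$-frequent generalization with $u\ge c$, and let $r^*(a)$ be the least risk of such a generalization. Let $\gamma'=(1-\alpha)^2\gamma$. Modify step 3 of Algorithm 1 so that $p(a)$ minimizes $\Phi^a(y)/\tilde n_1(y)$ among those $y\in C(a)\cap F$ with $u(y)\ge\gamma'c$, if there are any.

**COROLLARY 1.** *If $t>t_0$, the modified mechanism satisfies parts (i), (ii) and (iv) of Theorem 1. All feasible records, except an expected number of at most $2\alpha|\mathcal D|$, receive $g^a$ with $u(g^a)\ge\gamma'c$ and $r^a(g^a)\le r^*(a)/(1-\alpha)$.*

PROOF. The proofs of (i), (ii) and (iv) are unchanged. The optimal element of a feasible record is served with probability at least $1-\alpha$. In that case, the proof of Claim 1 and (4) show that $p(a)$ satisfies both inequalities. By (3), the number of records that make a choice but remain unmatched is at most $2\tau_2|F|\le2\tau_2N|\mathcal D|/((1-\alpha)t)\le\alpha|\mathcal D|$. □

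## 4. OPTIMALITY ANALYSIS

Our impossibility results hold for a wider class of mechanisms and a more generous measure of utility. Call a mechanism *bounded* if always $|G|\le|\mathcal D|$. Let

$$U^+(G,\mathcal D)=\frac1{|\mathcal D|}\sum_{a\in\mathcal D}\max\{f^a(y):y\in G\cup\{\perp\},\ y\succeq a\}.$$

A bounded mechanism may release untruthful or infrequent rows, and $U^+$ lets many records share one row. Truthful mechanisms are bounded and have $U\le U^+$. Some limit on the size is needed, since publishing all of $\mathcal L$ would maximize $U^+$.

Throughout this section $\alpha\in(0,1/2]$. Let $\nu=\max u$, assume $\nu\ge1$, and put

$$t_1=3e^\epsilon t\,\nu^{2\kappa}/\alpha^2.$$

### 4.1 Hard Databases

The following lemma uses the familiar link between privacy and behavior on fresh data [5]. It does not need $u$ to be additive.

**LEMMA 4.** *Let $\lambda=0$ and $\delta\le\alpha/\nu^\kappa$. Let $w\in\mathcal L$, let $X$ be a random element of $w^+$ with $\mathbb E[u(X)^\kappa]>0$, and let $V:w^+\to\mathbb R_+$. Suppose that*

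$$\Pr[\,y\succeq X\text{ and }u(y)^\kappa>V(X)\,]\le1/t_1\quad\text{for every }y\in\mathcal L.$$

*Then for every bounded $(\epsilon,\delta)$-private mechanism there is a database with $|\mathcal D|\ge t$ and $\mathrm{OPT}_t(\mathcal D)>0$ on which*

$$\mathbb E[U^+]\le\frac{\mathbb E[V(X)]+3\alpha}{\mathbb E[u(X)^\kappa]}\;\mathrm{OPT}_t(\mathcal D).$$

PROOF. Let $B=\lceil t\nu^\kappa/\alpha\rceil$ and $n=t+B$, so that $n\le3t\nu^\kappa/\alpha$. Let $\mathcal D$ consist of $t$ copies of $w$ and independent copies $X_1,\dots,X_B$ of $X$. Every element of $w^+$ is $t$-frequent. Hence $\mathrm{OPT}_t(\mathcal D)>0$ and

$$n\,\mathbb E[\mathrm{OPT}_t(\mathcal D)]\ge B\,\mathbb E[u(X)^\kappa].$$

Let $E_j$ be the event that $G\cup\{\perp\}$ contains some $y\succeq X_j$ with $u(y)^\kappa>V(X_j)$. If the mechanism is run without the record $X_j$, then $G\cup\{\perp\}$ has at most $n$ elements and is independent of $X_j$. In that experiment $\Pr[E_j]\le n/t_1$. Apply Definition 2 for each fixed value of $X_1,\dots,X_B$, and then average. On $\mathcal D$ this gives

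$$\Pr[E_j]\le e^\epsilon n/t_1+\delta\le2\alpha/\nu^\kappa.$$

The record $X_j$ receives at most $V(X_j)$ outside $E_j$, and every record receives at most $\nu^\kappa$. Therefore

$$n\,\mathbb E[U^+]\le t\nu^\kappa+B\big(\mathbb E[V(X)]+2\alpha\big)\le B\big(\mathbb E[V(X)]+3\alpha\big).$$

The claimed inequality thus holds on average over $\mathcal D$, and so it holds for some $\mathcal D$. □

The choice $\lambda=0$ is only a convenience. For $\lambda>0$, large constant sensitivities make the first term of (1) arbitrarily small on these databases.

### 4.2 The Worst Case

Define

$$c_h=\min\Big\{\frac1{q(1-q^{h-1})}:\ q=\frac j{j+1},\ j=1,2,\dots\Big\}.$$

Taking $j=1$ shows that $c_h\le4$. Taking $j+1=\lceil h/\ln h\rceil$ shows that $c_h=1+O(\ln h/h)$.

**THEOREM 2.** *Let each VGH be a chain of $h$ nodes, and let $d_i$ be the depth, so that $\nu=k(h-1)$. Let $\lambda=0$ and $\delta\le\alpha/\nu^\kappa$. For every bounded $(\epsilon,\delta)$-private mechanism there is a database with $|\mathcal D|\ge t$ and positive optimum on which*

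$$\mathbb E[U^+]\le(1+3\alpha)\,c_h^{\kappa}\,\big(1-t_1^{-1/(k-1)}\big)^\kappa\,\mathrm{OPT}_t(\mathcal D).$$

PROOF. Identify elements with their depth vectors. Then $y\succeq x$ means $y\le x$, and $u(y)=|y|$. Let $w=(h-1,\dots,h-1)$. Let $q=j/(j+1)$ attain $c_h$, and put $s=j(k-1)$, so that $q=s/(s+k-1)$. Draw $Y$ uniformly from $\{z\in\mathbb N^k:|z|=s\}$, and set $X_i=\min\{Y_i,h-1\}$.

If $|y|>s$, then $\Pr[y\le X]=0$. Otherwise,

$$\Pr[y\le X]\le\Pr[y\le Y]=\frac{\binom{s-|y|+k-1}{k-1}}{\binom{s+k-1}{k-1}}=\prod_{i=1}^{k-1}\Big(1-\frac{|y|}{s+i}\Big)\le\Big(1-\frac{|y|}{s+k-1}\Big)^{k-1}.$$

Put $\xi=1-t_1^{-1/(k-1)}$. The hypothesis of Lemma 4 then holds with the constant function $V=(\xi(s+k-1))^\kappa=(\xi s/q)^\kappa$. Since $t_1\ge e$, we have $\xi\ge1/k$. Since also $s+k-1\ge k$, we have $V\ge1$, and so $V+3\alpha\le(1+3\alpha)V$.

It remains to bound the effect of the truncation. If $h-1>s$, then $X=Y$. Otherwise,

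$$\Pr[Y_i\ge h-1]=\prod_{l=0}^{h-2}\frac{s-l}{s+k-1-l}\le q^{h-1}.$$

Conditioned on this event, $Y-(h-1)e^i$ is uniform among the vectors with sum $s-h+1$, so its $i$th coordinate has mean at most $s/k$. In either case, $\mathbb E|X|\ge s(1-q^{h-1})$. By Jensen's inequality, $\mathbb E[u(X)^\kappa]\ge s^\kappa(1-q^{h-1})^\kappa$. Lemma 4 completes the proof. □

The theorem remains true if records must be leaves. Attach to every non-bottom node of the chain a leaf with the same value of $d_i$, and place the records at these leaves. A released new leaf can be replaced by its parent without loss.

Let $\Gamma^*$ be the best ratio that truthful $(\epsilon,\delta)$-private mechanisms can guarantee, in the worst case over all instances of Section 2 with the given $k,h,\kappa$ and $t$.

**COROLLARY 2.** *Let $\epsilon\le1$ and $\delta\le(kh)^{-\kappa-1}$.*

*(i) Evaluate $t_0$ at $\alpha=1/2$. For every $h\ge2$ and $t_0^2\le t\le e^k$, we have $\Gamma^*=\Theta((\ln t/k)^\kappa)$, with constants that depend only on $\kappa$.*

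*(ii) Fix $\epsilon$, $\kappa$ and $R>0$. Let $k,h\to\infty$ with $\ln h=o(k)$, $\ln\ln(1/\delta)=o(k)$ and $\ln t=(R+o(1))k$. Then*

$$\Gamma^*\to(1-e^{-R})^\kappa.$$

*In both cases the stated ratio is attained in polynomial time.*

PROOF. (i) In Theorem 1 we have $\gamma\ge1-t^{-1/(2k-2)}=\Omega(\ln t/k)$. In Theorem 2 we have $c_h\le4$ and $1-t_1^{-1/(k-1)}\le\ln t_1/(k-1)$. Moreover, $\ln t_1=O(\kappa\ln t)$ because $t\ge kh$.

(ii) Take $\alpha=1/k$ in both theorems. Then $t_0=e^{o(k)}$, $t_1=te^{o(k)}$ and $c_h\to1$. □

### 4.3 Fixed Hierarchies

Particular hierarchies can be easier than the worst case. Fix any VGHs and any function $u$ on $\mathcal L$ that does not increase under generalization and is not identically zero. It need not be additive. Scale it so that its least positive value is 1.

For $\gamma\in(0,1]$, say that $y$ *represents* $x$ if $y\succeq x$ and $u(y)\ge\gamma u(x)$. For $w\in\mathcal L$, consider the linear program

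$$\min\sum_{y\in w^+}\omega_w(y)\quad\text{subject to}\quad\omega_w\ge0,\qquad\sum_{y\text{ represents }x}\omega_w(y)\ge1\quad\text{for all }x\in w^+\text{ with }u(x)>0. \tag{6}$$

Let $W_\gamma\ge1$ be its largest value over $w\in\mathcal L$. As in Section 2, records may be arbitrary elements of $\mathcal L$.

**THEOREM 3.** *Let $\Theta$ be public, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.*

*(i) There is a truthful $(\epsilon,\delta)$-private mechanism, not depending on $t$, $\gamma$ or $\alpha$ and not claimed to be efficient, that has ratio at least $\gamma^\kappa-2\alpha$ whenever*

$$t\ge W_\gamma\cdot\frac{9\nu^\kappa\ln(1/\alpha)\ln(2|\mathcal L|/\delta)}{\epsilon\alpha}.$$

*(ii) If $\lambda=0$, $\delta\le\alpha/\nu^\kappa$ and $t\le W_\gamma\cdot\alpha^2/(3e^\epsilon\nu^{2\kappa})$, then no bounded $(\epsilon,\delta)$-private mechanism has ratio above $\gamma^\kappa+3\alpha$, even with respect to $U^+$.*

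PROOF. (i) For $F\subseteq\mathcal L$, define

$$Q(F)=\sum_{a\in\mathcal D}\max\{f^a(y):y\in(F\cup\{\perp\})\cap a^+\},\qquad H(F)=Q(F)-2\tau_2\nu^\kappa|F|,$$

where $\tau_2=\lceil2\ln(2/\delta)/\epsilon\rceil$ as before. Let $\theta=\epsilon/(2\nu^\kappa)$, and let $\pi$ be the distribution on subsets with $\pi(F)\propto|\mathcal L|^{-|F|}$. The mechanism draws $F$ with probability proportional to $\pi(F)e^{\theta H(F)}$, as in [16]. Each record then chooses as $p(a)$ its best generalization in $F\cup\{\perp\}$, and steps 4 and 5 of Algorithm 1 are applied.

*Privacy.* Adding a record $a$ increases $H(F)$ by $f^a(\perp)$, which does not depend on $F$, plus an amount in $[0,\nu^\kappa]$. The draw of $F$ is thus $(\epsilon/2,0)$-private. The rest is private and truthful as in Theorem 1.

*Utility.* Each $y\in F$ leaves at most $2\tau_2$ of its choosers unmatched, and each of them loses at most $\nu^\kappa$. Hence $|\mathcal D|\,U\ge H(F)$. The relative entropy of the law of $F$ with respect to $\pi$ is nonnegative, which gives

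$$\theta\,\mathbb E[H(F)]\ge\ln\sum_{F'}\pi(F')e^{\theta H(F')}.$$

The normalizing constant of $\pi$ is $(1+1/|\mathcal L|)^{|\mathcal L|}\le e$. Keeping one term of the sum, we get for every $F^*\subseteq\mathcal L$

$$|\mathcal D|\,\mathbb E[U]\ge Q(F^*)-P|F^*|-\frac1\theta,\qquad P=2\tau_2\nu^\kappa+\frac{\ln|\mathcal L|}{\theta}\le\frac{6\nu^\kappa\ln(2|\mathcal L|/\delta)}{\epsilon}. \tag{7}$$

Let $\mathcal D_1$ consist of the records that have a $t$-frequent generalization with $u>0$. If $\mathcal D_1$ is empty, then $\perp$ is optimal for every record. Every record receives at least $f^a(\perp)$, so we are done. Otherwise $t\le|\mathcal D_1|\le|\mathcal D|\,\mathrm{OPT}_t$.

Let $\omega_a$ be an optimal solution of (6) for $w=a$, extended by zero. Put each $y$ into $F^*$ independently with probability

$$\min\Big\{1,\ \frac{\ln(1/\alpha)}{t}\sum_{a\in\mathcal D_1}\omega_a(y)\Big\}.$$

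Then $\mathbb E|F^*|\le|\mathcal D_1|W_\gamma\ln(1/\alpha)/t$.

Let $x$ be $t$-frequent with $u(x)>0$. At least $t$ records lie below $x$. All of them belong to $\mathcal D_1$, and each puts weight at least 1 on the representatives of $x$. So $F^*$ contains a representative $y$ of $x$ with probability at least $1-\alpha$, and then $f^a(y)\ge\gamma^\kappa f^a(x)$ for every $a\preceq x$. If $u(x)=0$, then $\perp$ is at least as good as $x$. Therefore

$$\mathbb E[Q(F^*)]\ge(1-\alpha)\gamma^\kappa|\mathcal D|\,\mathrm{OPT}_t.$$

Average (7) over $F^*$. By the assumption on $t$, the subtracted terms total at most

$$\frac{|\mathcal D_1|}{t}\Big(PW_\gamma\ln(1/\alpha)+\frac1\theta\Big)\le\alpha|\mathcal D_1|\le\alpha|\mathcal D|\,\mathrm{OPT}_t.$$

The ratio is thus at least $(1-\alpha)\gamma^\kappa-\alpha\ge\gamma^\kappa-2\alpha$.

(ii) Choose $w$ attaining $W_\gamma$. By linear programming duality, there are nonnegative weights on $\{x\in w^+:u(x)>0\}$, of total $W_\gamma$, such that each $y$ represents elements of total weight at most 1. Draw $X$ proportionally to these weights, and let $V(x)=(\gamma u(x))^\kappa$. The assumption on $t$ says that $t_1\le W_\gamma$, so Lemma 4 applies. Since $u(X)\ge1$, its bound is at most $\gamma^\kappa+3\alpha$. □

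## 5. RELATED WORK

The closest work is [7], from which we take the model, the objective and the benchmark. Li, Qardaji and Su [15] showed that sampling, followed by a data-independent recoding and the suppression of small classes, is differentially private. SafePub [1] builds a practical truthful anonymizer on this approach. Our lists can be viewed as many data-independent recodings among which each record chooses. Those papers do not bound the ratio to $\mathrm{OPT}_t$.

Bounding the contribution of each user and thresholding noisy counts goes back to Korolova et al. [14], and was developed further in [3, 10]. Dick, Joseph and Raman [4] prove utility bounds for mechanisms that first discover a domain and then optimize over it. Algorithm 1 follows this two-stage pattern. Applied to the full sets $a^+$, such methods pay for up to $h^k$ items per record. Our additions are the shared short lists and the charging argument of Claim 2.

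Private coverage and submodular maximization [9, 12] select a prescribed number of elements from an explicit ground set, with an additive error for each. The first half of the proof of Theorem 3(i) is in that spirit. Such results leave open how many elements are needed to approach $\mathrm{OPT}_t$, which is what (6) measures. Ghazi et al. [8] release counts with small relative error and polylogarithmic additive error, which approximately identifies the frequent elements at a polynomial threshold. Theorem 2 shows that this knowledge is not enough to produce a near-optimal table.

The exponent $\ln\frac1{1-\gamma}$ is the rate–distortion function of an exponential source under one-sided error [18, 19]. That fact guided both our lists and our hard distribution. Homothetic coverings of simplices are studied by lattice-point counting in [20] and by the probabilistic method in [2]. Fractional versions of the covering problem for general convex bodies appear in [11]. Rounding a fractional cover by random sampling is standard.

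## 6. CONCLUSION AND FUTURE DIRECTIONS

We gave a truthful, polynomial-time, differentially private mechanism that approximates the optimum over $t$-frequent elements at all thresholds above a polynomial. For polynomially small $\delta$, its ratio is optimal in the worst case in the two regimes of Corollary 2. For a public side database, we also characterized the threshold of each fixed hierarchy up to polynomial factors.

Several questions remain. For fixed $h$, our explicit bounds differ by the factor $c_h^\kappa$, and we have no closed form for the exact limit. The polynomial gap between $t/t_0$ and $t_1$, including its dependence on $\epsilon$ and $\delta$, has not been optimized. It would also be useful to attain the guarantee of Theorem 3(i) efficiently, and with $\Theta=\mathcal D$.
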